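\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cval}{\mathrm{cval}}
\newcommand{\DA}{\textsc{DA}}

\title{An Approximation Scheme for Correlated Edge Blocking\\ against Short Attacks on Minor-Free Attack Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge blocking on Active Directory (AD) attack graphs is a Stackelberg game. The defender commits to a distribution over sets of at most $b$ edges, and the attacker takes the path to Domain Admin that is most likely to succeed. Existing mixed strategy algorithms for this model treat edges as independently blocked, which can multiply the attacker's success rate by an arbitrarily large factor.

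We give an approximation scheme for the game with arbitrary correlations. On graphs that exclude a fixed minor, and against paths of at most $l$ edges, it finds a defense within an additive $\eps$ of optimal in time $F(l,\eps)$ times a polynomial. The defense never exceeds the budget and mixes at most $F(l,\eps)$ edge sets, however large the graph and the budget are. No bound on path length is needed if failure rates are bounded below by a positive constant. The function $F$ is computable but non-elementary.

The approximation guarantee extends to every zero-sum security game on these graphs in which an attack involves boundedly many vertices and its payoff depends only on their labels (from a bounded set), adjacencies and protection. Unless $\mathrm{P}=\mathrm{NP}$, there is no such scheme for general graphs, and no scheme polynomial in $1/\eps$ even for tree width $7$ and paths of at most $10$ edges.
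\end{abstract}

\section{Introduction}

An Active Directory attack graph records how an intruder can move between the accounts, computers and security groups of a Windows network. The intruder enters at a low-privilege node and tries to reach Domain Admin (\DA). Guo, Ward, Neumann, Neumann and Nguyen~\cite{Guo23} model the defense as a Stackelberg game in which every edge has a failure rate and the defender can block $b$ edges. They point out two features of practical AD graphs: {\em attack paths are short}, and {\em the graphs are close to trees}. For pure strategies, they turn these features into a fixed-parameter algorithm.

For mixed strategies, much less is known. A mixed strategy is a distribution over sets of $b$ edges. The algorithms of~\cite{Guo23} keep only the probability $B(e)$ of blocking each edge, and evaluate a path by multiplying the numbers $1-B(e)$. This describes independent blocking, and {\em independence can lose most of the value of randomization}.

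For example, take a chain of $l$ stages. Each stage has a blockable edge that never fails, in parallel with an unblockable edge of failure rate $1/2$. Let $b=1$. Under independent blocking, the attacker succeeds with probability
\[
\prod_e\max\{1-B(e),\tfrac12\}\ \ge\ \prod_e4^{-B(e)}\ \ge\ \tfrac14 .
\]
If the defender instead blocks exactly one edge, uniformly at random, then a path with $j$ unblockable edges succeeds with probability $2^{-j}j/l\le 1/(2l)$.

We study the game with arbitrary correlations. The usual way to solve such a game is to compute best responses repeatedly. Here tree-likeness does not make that easy. At a high-degree node, such as a large security group, the attacker can pair incoming and outgoing edges in any pattern. As a result, the defender's best response is NP-hard to approximate even on a multigraph with four nodes.

Our main result is that {\em the optimal mixed strategy can nevertheless be approximated to any additive error, provided that attacks are short and the graph excludes a fixed minor} (Theorem~\ref{thm:main}). This covers graphs of bounded tree width, graphs with boundedly many splitting nodes (nodes with several outgoing edges), and planar graphs with boundedly many extra hubs. The budget is unrestricted. On minor-free graphs, randomization even makes the defender's problem computationally easier, since the optimal {\em pure} strategy is NP-hard to approximate there.

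The method is not specific to paths. We prove it for a general class of {\em local security games}, in which each attack involves boundedly many vertices (Theorem~\ref{thm:local}).

Our approach has two steps. We first reduce the graph to shallow trees, ignoring each attack with only small probability. We then {\em fold} each tree onto a kernel of constant size, solve the game on the kernel, and let every vertex copy the decision made for its image. The obstacle is the budget: one kernel node may stand for many vertices, and the budget must hold in every realization. Our key lemma gives a random folding that nearly preserves the size of any fixed set of vertices.

The scheme is a classification result. Its dependence on $l$ and $\eps$ is far too large for practical use. It also leaves open the case where long paths have non-negligible success rates.

\section{Related Research}

Guo et al.~\cite{Guo23} proved that independent blocking is NP-hard for constant path length, and approached it by linear and mixed-integer programming. An earlier paper~\cite{Guo22} studied pure strategies when nature picks the entry node. Our algorithm handles both entry models. To our knowledge, no approximation scheme was known for the correlated game, even with bounded tree width and short paths.

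Washburn and Wood~\cite{WW} solved a path interception game with one inspected edge using minimum cuts. Jain et al.~\cite{Jain} and \v{C}ern\'y et al.~\cite{Cerny} studied correlated games with several inspected edges. They use double oracle algorithms whose best response problems are NP-hard. Dahan, Amin and Jaillet~\cite{Dahan} and Matuschke~\cite{Mat} identified conditions, such as affine interception requirements, under which edge marginals suffice. Multiplicative success rates do not give affine requirements.

Xu~\cite{Xu} showed that equilibrium computation and best response are equivalent in security games with arbitrary target payoffs. Our games escape this equivalence because their payoffs are tied to the graph. The sampling bound of Lipton and Young~\cite{LY} gives near-optimal strategies whose support is logarithmic in the number of paths. The support in Theorem~\ref{thm:main} is independent of the size of the graph.

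Approximation schemes on minor-free graphs, such as those of Dawar et al.~\cite{Dawar}, usually optimize the size of a single set. Our first step uses the same layering tradition~\cite{Baker,DHK}, in the form given by Dvo\v{r}\'ak and Sereni~\cite{DS}, together with color coding~\cite{AYZ}. Ne\v{s}et\v{r}il and Ossona de Mendez showed that graphs of bounded tree-depth fold onto subgraphs of bounded size~\cite{NO06}, and they studied statistical limits of such graphs~\cite{NO20}. Lemma~\ref{lm:fold} strengthens their folding argument so that it also nearly preserves a given measure. The rounded dynamic program in Lemma~\ref{lm:list} follows Lampis~\cite{Lampis}.

\section{Formal Model Description}

An instance consists of a directed multigraph, rational failure rates $f(e)\in[0,1]$, a set of blockable edges, a destination \DA, a nonempty set of other nodes called entry nodes, and an integer budget $b\ge1$. Minors and tree width refer to the underlying undirected graph.

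An {\em attack path} $P$ is a simple path from an entry node to \DA. Its unblocked success rate is $w(P)=\prod_{e\in P}(1-f(e))$. A {\em plan} is a set of at most $b$ blockable edges. A {\em mixed strategy} $D$ is a distribution over plans. The defender minimizes
\[
\SR(D)=\max_P\ w(P)\Pr_{S\sim D}[S\cap P=\emptyset].
\]
In the {\em random entry model}, the maximum is taken separately for each entry node, and the results are averaged. An empty maximum is $0$. In both models, $\SR_l(D)$ denotes the same quantity with the attacker restricted to paths of at most $l$ edges.

\begin{theorem}\label{thm:main}
For every fixed $h$, there are a computable function $F$ and a deterministic algorithm with the following guarantee in either entry model. Given a $K_h$-minor-free instance, an integer $l\ge1$ and $\eps>0$, it outputs a mixed strategy $D$ with at most $F(l,\eps)$ plans such that
\[
\SR_l(D)\le\min_{D'}\SR_l(D')+\eps .
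\]
Its running time is $F(l,\eps)$ times a polynomial in the input size. The polynomial depends only on $h$.
\end{theorem}

If every attack path with more than $l$ edges has $w(P)\le\eps$, then $\SR_l\le\SR\le\SR_l+\eps$. The output is then within $2\eps$ of optimal against an unrestricted attacker. In particular, this holds with $l=\lceil f_0^{-1}\ln(1/\eps)\rceil$ whenever all failure rates are at least $f_0>0$.

We derive Theorem~\ref{thm:main} from a more general statement.

\begin{definition}[Local security game]
Let $r,\sigma$ be positive integers. The game is played on a simple directed graph $G=(V,E)$ whose vertices have labels in $\{1,\dots,\sigma\}$, with a nonempty set $V_0$ of {\em start vertices} and a budget $b\ge1$.
\begin{itemize}
\item A {\em plan} is a set $S\subseteq V$ with $|S|\le b$.
\item An {\em attack} $a$ consists of a nonempty sequence of at most $r$ distinct vertices and a {\em tactic} in $\{1,\dots,\sigma\}$. It {\em starts} at its first vertex.
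\item The payoff $u(a,S)\in[0,1]$ is read from a given rational table. It depends only on the tactic, the labels along the sequence, which ordered pairs of positions are joined by an edge, and which positions lie in $S$.
\end{itemize}
For a distribution $D$ over plans, put
\[
\val_D(v)=\max_{a\text{ starting at }v}\E_{S\sim D}\,u(a,S),
\qquad
\val(D)=\frac1{|V_0|}\sum_{v\in V_0}\val_D(v).
\]
Let $\OPT=\min_D\val(D)$ and $n=|V|$.
\end{definition}

The payoff need not be monotone in $S$, and an attack need not be connected. For example, protected vertices may be honeypots, an attack may need several prerequisites, and a tactic may say how to try boundedly many alternatives adaptively.

\begin{theorem}\label{thm:local}
For every fixed $h$, a deterministic algorithm takes a local security game on a $K_h$-minor-free graph and $\eps>0$, and outputs an explicit distribution $D$ over plans with $\val(D)\le\OPT+\eps$. Its running time is a computable function of $(r,\sigma,\eps)$ times a polynomial in the input size that depends only on $h$.
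\end{theorem}

The following negative results show what cannot be improved, and why best responses do not give these theorems.

\begin{theorem}\label{thm:hard}
When the attacker chooses the entry node, it is NP-hard to approximate each of the following within the stated additive error.
\begin{enumerate}
\item[(a)] $\min_D\SR(D)$ within some positive constant, on acyclic graphs whose paths have at most $7$ edges.
\item[(b)] $\min_D\SR(D)$ within some inverse polynomial, on acyclic graphs of tree width at most $7$ whose paths have at most $10$ edges.
\item[(c)] The success rate under the best pure strategy within some positive constant, on $K_7$-minor-free acyclic graphs whose paths have at most $7$ edges.
\item[(d)] The value of the defender's best response to a given distribution over attack paths within some positive constant, on multigraphs with four nodes.
\end{enumerate}
\end{theorem}

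The proof is in the appendix. In the next two sections we fix a local security game on a $K_h$-minor-free graph and a rational $\eps\in(0,1)$. A quantity is {\em bounded} if it is at most a computable function of $r,\sigma,\eps$.

\section{Tree Decomposition based Reduction to Shallow Trees}

An {\em elimination forest} of a graph is a rooted forest on its vertices in which every edge joins a vertex to one of its ancestors. Its {\em depth} is the largest number of vertices on a root-to-leaf path.

\begin{lemma}\label{lm:shallow}
In time bounded times polynomial, we can compute a list of bounded length, each entry of which is a set $X\subseteq V$ with an elimination forest of $G-X$. All these forests have depth at most a bounded number $d$. Every vertex belongs to $X$ in at most an $\eps/r$ fraction of the entries.
\end{lemma}

This combines known results~\cite{DHK,DS}. The appendix gives the argument in the algorithmic form that we need.

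Let $C=\lceil(rd)^2/\eps\rceil$. Fix a polynomial-size family of colorings $\chi:V\to\{1,\dots,C\}$ in which any two vertices get the same color in at most a $1/C$ fraction of the colorings. Universal hashing provides such a family~\cite{CW}.

For an entry $X$ of the list and a coloring $\chi$, add a new root of depth $0$ above the forest and call the resulting tree $T$. The root gets a special {\em tag}. The tag of any other node $v$ records:
\begin{itemize}
\item its depth, label and color, and whether it is a start vertex;
\item for each depth $j$ between the root and $v$, which of the two possible edges between $v$ and its ancestor at depth $j$ are present.
\end{itemize}
The number of possible tags is bounded. A {\em tagged tree} is any rooted tree, with depths at most $d$, whose nodes carry tags that state their depths correctly. Its tags define a labelled directed graph on the non-root nodes, and hence attacks and payoffs. For $T$, this graph is $G-X$.

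An attack in a tagged tree is {\em colorful} if no two nodes among its vertices and their non-root ancestors have the same color. For a random set $A$ of non-root nodes, let $\cval_A(v)$ be the maximum of $\E\,u(a,A)$ over colorful attacks $a$ starting at $v$. We impose no budget in this definition.

A {\em homomorphism} between tagged trees maps the root to the root, preserves tags, and maps the children of each node to children of its image. It need not be injective.

\begin{lemma}\label{lm:pull}
Let $\phi:T\to Q$ be a homomorphism and $A$ a random set of non-root nodes of $Q$. Then $\cval_{\phi^{-1}(A)}(v)\le\cval_A(\phi(v))$ for every non-root node $v$ of $T$.
\end{lemma}

\begin{proof}
Let $a$ be a colorful attack starting at $v$. Since $\phi$ preserves colors, it is injective on the subtree formed by the vertices of $a$ and their ancestors. It therefore maps this subtree isomorphically, with its tags, onto a rooted subtree of $Q$. So $\phi(a)$, with the same tactic, is a colorful attack with the same labels and edges. It starts at $\phi(v)$, and $u(a,\phi^{-1}(A))=u(\phi(a),A)$.
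\end{proof}

\section{Kernelization}

Fix one of the trees $T$. A {\em kernel} is a tagged tree $Q$ with a homomorphism $\phi:T\to Q$. The {\em load} of a node $q$ is $n_q=|\phi^{-1}(q)|$, and the load of a set is the sum of the loads of its nodes. By Lemma~\ref{lm:pull}, a defense for $Q$ gives a defense for $T$, in which protecting $q$ costs $n_q$ units of budget.

We need a kernel of bounded size that retains a near-optimal defense. Merging identical sibling subtrees is not enough. If the optimal defense protects half of these subtrees at a time, then merging them forces all or none to be protected. The next lemma avoids this.

\begin{lemma}[Folding]\label{lm:fold}
For all $d,s$ and $\eta\in(0,1)$ there is a computable $K$ with the following property. Let $T$ be a rooted tree with depths at most $d$ and tags from an arbitrary set of size $s$. Let $m$ be a probability measure on its nodes. Then there is a random homomorphism $\phi:T\to T$ whose image always has at most $K$ nodes, and such that
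\[
\E\,\bigl|m(\phi^{-1}(A))-m(A)\bigr|\le\eta
\qquad\text{for every set $A$ of nodes.}
\]
\end{lemma}

The proof is in the appendix. Nodes whose subtrees have large mass stay in place. The remaining subtrees are classified by their shape and by how their mass is spread. Each of them is mapped into one of a few randomly sampled siblings of its class.

\begin{lemma}\label{lm:exist}
There is a bounded $K$ such that $T$ has a kernel $(Q,\phi)$ with at most $K$ nodes, and a random set $A$ of non-root nodes of $Q$, for which $A$ always has load at most $(1+\eps)b$ and
\[
\frac1{|V_0|}\sum_{q\text{ start node of }Q}n_q\,\cval_A(q)\le\OPT+3\eps .
\]
\end{lemma}

\begin{proof}
Let $D^*$ be optimal for the game on $G$, and let $S\sim D^*$. Put
\[
Z=\{v\in V\setminus X:\Pr[v\in S]\ge\eps/r\},\qquad S'=S\cap Z .
\]
Then $|Z|\le rb/\eps$. An attack in $G-X$ meets $S\setminus Z$ with probability at most $\eps$. So replacing $S$ by $S'$ changes its expected payoff by at most $\eps$.

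Extend the tag of each non-root node $v$ by the integer $\lceil\val_{D^*}(v)/\eps\rceil$ and by a bit saying whether $v\in Z$. Apply Lemma~\ref{lm:fold} to the extended tags, with $\eta=\eps^3/r$ and $m$ uniform on $Z$. (If $Z$ is empty, use any $m$.) Draw $\phi$ independently of $S$. Since $\phi$ preserves membership in $Z$, we have $\phi^{-1}(S')\subseteq Z$. Therefore
\[
\E_\phi\E_S\,\bigl|\,|\phi^{-1}(S')|-|S'|\,\bigr|\le\eta|Z|\le\eps^2b .
\]
Fix a $\phi$ for which the inner expectation is at most $\eps^2b$. By Markov's inequality, $|\phi^{-1}(S')|>(1+\eps)b$ with probability at most $\eps$.

Let $Q=\phi(T)$, with the original tags. Let $A=S'\cap Q$ if this set has load at most $(1+\eps)b$, and let $A=\emptyset$ otherwise. Since $Q$ is a rooted subtree of $T$, its attacks are attacks of $G-X$ with the same payoffs. For every non-root node $v$, this gives
\[
\cval_A(\phi(v))\le\val_{D^*}(\phi(v))+2\eps\le\val_{D^*}(v)+3\eps .
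\]
The last step uses the extended tags. Sum over $v\in V_0\setminus X$ and divide by $|V_0|$.
\end{proof}

This kernel depends on the unknown optimal strategy. However, there are only boundedly many candidates for $Q$, and the homomorphism matters only through its loads.

\begin{lemma}\label{lm:list}
Given a tagged tree $Q$ with at most $K$ nodes, we can compute, in time bounded times polynomial, a list of homomorphisms $T\to Q$ with the following property. For every homomorphism with loads $(n_q)$, some listed homomorphism has loads $n'_q\le(1+\eps)n_q$ for all $q$.
\end{lemma}

The proof is a dynamic program and is given in the appendix.

We solve the game on a kernel by the following linear program. It has a variable $p_A$ for every set $A$ of non-root nodes of load at most $(1+3\eps)b$, and a variable $z_q$ for every start node $q$.
\begin{equation}\label{eq:lp}
\begin{array}{rll}
\min & \displaystyle\frac1{|V_0|}\sum_qn_qz_q\\[2ex]
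\text{s.t.} & z_q\ge\sum_Ap_A\,u(a,A) & \text{for every colorful attack $a$ starting at $q$},\\[.5ex]
& \sum_Ap_A=1,\quad p,z\ge0 .
\end{array}
\end{equation}
The numbers of variables and constraints are bounded.

\section{Mixed Strategy Blocking}

\subsection{The approximation scheme}

For each pair $(X,\chi)$, the algorithm does the following.
\begin{enumerate}
\item Build $T$. For every tagged tree $Q$ with at most $K$ nodes, compute the list of Lemma~\ref{lm:list}.
\item Solve~\eqref{eq:lp} for every listed kernel. Keep a kernel $(Q,\phi)$ and a solution $(p,z)$ of smallest value.
\item Draw $A$ from $p$, and let $S=\phi^{-1}(A)$.
\item If the excess $x=|S|-b$ is positive, fix $\lceil1/(3\eps)\rceil$ disjoint subsets of $S$ of size $x$. Remove one of them from $S$, uniformly at random.
\end{enumerate}
The subsets in Step~4 exist because $x\le3\eps b$ implies $x\lceil1/(3\eps)\rceil\le b+x$. The output $D$ is the uniform mixture of the resulting distributions over all pairs $(X,\chi)$. We list all outcomes with their probabilities, so the algorithm is deterministic.

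\begin{proof}[Proof of Theorem~\ref{thm:local}]
Every output set has at most $b$ vertices. The running time follows from Lemmas~\ref{lm:shallow} and~\ref{lm:list}.

Fix $(X,\chi)$ and take the kernel and the random set from Lemma~\ref{lm:exist}. Some listed kernel has the same $Q$ and loads that are at most $1+\eps$ times as large. The same random set is feasible in its program, since $(1+\eps)^2\le1+3\eps$. The expression in Lemma~\ref{lm:exist} is at most $1$, so the new loads increase it by at most $\eps$. Hence the value kept in Step~2 is at most $\OPT+4\eps$.

Now fix an attack $a$ in $G$ that starts at $v\in V_0$, and draw $(X,\chi)$ uniformly. The attack meets $X$ with probability at most $\eps$. If it avoids $X$, then its vertices and their non-root ancestors number at most $rd$. So it fails to be colorful with probability at most $(rd)^2/C\le\eps$.

If neither failure occurs, Lemma~\ref{lm:pull} bounds the expected payoff of $a$ after Step~3 by $z_{\phi(v)}$. Step~4 removes any given vertex with probability at most $3\eps$, so it adds at most $3r\eps$. Write $z_{\phi(v)}=0$ when $v\in X$. As these bounds hold for every $a$,
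\[
\val_D(v)\le\E_{X,\chi}\,z_{\phi(v)}+(3r+2)\eps .
\]
For each $(X,\chi)$, the average of $z_{\phi(v)}$ over $v\in V_0$ is the value kept in Step~2. Thus $\val(D)\le\OPT+(3r+6)\eps$. Rescaling $\eps$ finishes the proof.
\end{proof}

\subsection{Edge blocking with a bounded number of plans}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $h\ge4$. Delete loops and subdivide every edge by a new vertex. This creates no $K_h$ minor. Label each new vertex with the blockability of its edge and with the success rate $1-f(e)$, rounded down to a multiple of $\eps/l$. Label each original node as unblockable with success rate $1$, and record whether it is an entry node or \DA.

Let $r=2l+1$. The payoff of a sequence is $0$ unless it is a directed path from a vertex labelled as an entry node to a vertex labelled \DA, and none of its blockable vertices is in $S$. In that case the payoff is the product of its success rates. In the random entry model, $V_0$ is the set of entry nodes. When the attacker chooses the entry node, we write paths backwards and take $V_0=\{\DA\}$.

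Unblockable vertices can be dropped from a plan without effect, so plans correspond to sets of blockable edges. Rounding lowers each payoff by at most $\eps$. Theorem~\ref{thm:local} therefore gives additive error $2\eps$ for $\SR_l$.

To bound the number of plans, run the algorithm with a single color and declare every attack colorful. Colors were needed only in Lemma~\ref{lm:pull}, which now holds for a different reason. A homomorphism preserves edges and labels, so it maps a directed path to a directed walk. This walk contains a path with the same ends. That path is no longer than the original, has at least the same success rate, and is blocked by $A$ only if the original is blocked by $\phi^{-1}(A)$.

The rest of the analysis is unchanged. Each entry of the list in Lemma~\ref{lm:shallow} now contributes at most $2^K\lceil1/(3\eps)\rceil$ plans, and the list has bounded length. Rescaling $\eps$ gives the theorem.
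\end{proof}

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:hard}(a), (c) and (d)}

We reduce from vertex cover on a graph $H$ with a given partition into independent sets $U_1,U_2,U_3$, as Khachiyan et al.~\cite{Kha} did for shortest path interdiction. Write $N$ and $M$ for the numbers of vertices and edges of $H$.

We obtain $H$ by subdividing every edge of some graph twice. The original vertices form $U_1$, and each original edge contributes one vertex to $U_2$ and one to $U_3$. This raises the minimum vertex cover size by exactly the number of original edges. Vertex cover is NP-hard on planar graphs~\cite{GJS} and APX-hard on cubic graphs~\cite{AK}. So it is NP-hard for planar $H$. Moreover, for some rational constant $\delta\in(0,1/2]$, it is NP-hard to distinguish whether $H$ has a cover of size at most $b$ or has none of size at most $b+2\delta M$.

Create one entry node $s$. For $u\in U_a$, create a blockable edge $u^-\to u^+$ with success rate $1$, and unblockable edges $s\to u^-$ and $u^+\to\DA$ with success rates $\delta^a$ and $\delta^{3-a}$. For each edge $uv$ of $H$ with $u\in U_a$, $v\in U_c$ and $a<c$, add an unblockable edge $u^+\to v^-$ with success rate $\delta^{c-a-1}$. The graph is acyclic, and its paths have at most $7$ edges. An attack path with $j$ blockable edges has success rate $\delta^{4-j}$.

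\medskip\noindent{\bf (a)} Blocking a cover gives $\SR\le\delta^3$. If there is no cover of size at most $b+2\delta M$, then every plan leaves more than $2\delta M$ edges of $H$ uncovered. Under any mixed strategy, some edge is then uncovered with probability greater than $2\delta$. The corresponding path gives $\SR>2\delta^3$.

\medskip\noindent{\bf (c)} Use the same construction with $H$ planar and $\delta=1/2$. The best pure strategy has value at most $1/8$ if there is a cover of size at most $b$, and at least $1/4$ otherwise. Splitting $u$ into $u^-$ and $u^+$ preserves planarity, because vertices of $U_1$ have only outgoing edges and all other vertices have degree $2$. So the graph is planar apart from $s$ and \DA, and it has no $K_7$ minor.

\medskip\noindent{\bf (d)} Take a chain of three stages with all failure rates $0$. Stage $a$ consists of one unblockable edge and, in parallel, one blockable edge for each $u\in U_a$. The attacker draws a uniform edge $uv$ of $H$, uses the edges for $u$ and $v$, and uses the unblockable edge in the remaining stage. The best response has value $0$ in one case of the gap problem and more than $2\delta$ in the other. \qed

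\subsection*{Proof of Theorem~\ref{thm:hard}(b)}

Given $H$ as above and $1\le k\le N$, it is NP-hard to decide whether the independence number $\alpha$ of $H$ is at least $k$. To keep the tree width small, we route all edges of $H$ through three hubs. We choose the success rates so that the attacker gains nothing by entering a hub along one edge of $H$ and leaving along another.

Number the edges of $H$ from $1$ to $M$, and put
\[
y=\frac1{1000M},\quad \rho=1+y+\frac{y^2}2,\quad \kappa=\frac{y^2}5,\quad \zeta=\frac\kappa{2N},\quad \lambda=\frac\zeta{64}.
\]
For every integer $j\ne0$,
\begin{equation}\label{eq:convex}
\rho^j\ge1+jy+y^2/4 .
\end{equation}
This is a direct calculation for $j=\pm1$. It extends to all $j\neq0$ because $\rho^j-1-jy$ is convex in $j$ and vanishes at $0$.

\medskip\noindent{\bf Construction.}
The nodes are the entry node $s$, \DA, a node $g$, hubs $h_{12},h_{13},h_{23}$, and nodes $u^-,u^+$ for every vertex $u$ of $H$. Put
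\[
b=5N+4M,\qquad E_0=M/10+2N(1-\zeta)-k(\kappa-\zeta),
\]
so that $1\le E_0\le b$. The edges are listed below. Here $u\in U_a$, and edge number $i$ of $H$ joins $u\in U_a$ to $v\in U_c$ with $a<c$.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Kind & Edge & Copies & Success rate\\
\hline
unblockable & $s\to u^-$ & $1$ & $4^{-a}\zeta$\\
unblockable & $u^+\to\DA$ & $1$ & $4^{a-3}$\\
unblockable & $g\to\DA$ & $1$ & $\lambda/\kappa$\\
\hline
gate & $s\to g$ & $2N$ & $1$\\
filler of $u$ & $g\to u^-$ & $2$ & $4^{-a}$\\
bundle of $u$ & $u^-\to u^+$ & $\deg(u)+1$ & $1$\\
link $A_i$ & $u^+\to h_{ac}$ & $1$ & $\rho^i/2$\\
link $B_i$ & $h_{ac}\to v^-$ & $1$ & $2\cdot4^{a-c}\rho^{-i}/0.9$\\
\hline
pad & $s\to\DA$ & $b$ & $\lambda b/E_0$\\
\hline
\end{tabular}
\end{center}
All rates lie in $(0,1]$. Gates, fillers, bundles and links are the {\em working} edges, and there are exactly $b$ of them. Working edges and pads are blockable. The graph is acyclic, and its paths have at most $10$ edges. Deleting $s$, \DA, $g$ and the hubs leaves components with two nodes, so the tree width is at most $7$.

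Call $\lambda/w(P)$ the {\em allowance} of $P$. Then $\SR\le\lambda$ if and only if every attack path is unblocked with probability at most its allowance. The allowances are as follows.
\begin{itemize}
\item A pad has allowance $E_0/b$. A path $s\to g\to\DA$ has allowance $\kappa$.
\item For a path that begins with $s\to u^-$, the allowance is a product with one factor $0.9\rho^{j-i}$ for each hub that the path enters by $A_i$ and leaves by $B_j$.
\item Replacing the first edge of such a path by $s\to g\to u^-$ multiplies the allowance by $\zeta$.
\end{itemize}

\noindent{\bf If $\alpha\ge k$, then some strategy has $\SR\le\lambda$.}
Let $I$ be an independent set of size $k$. Reserve six disjoint intervals of length $1/7$ in $[\kappa,1)$, two for each hub. Draw $\omega$ uniformly from $[0,1)$.
\begin{itemize}
\item If $\omega<\kappa-\zeta$, block the bundles of vertices in $I$, the fillers of vertices outside $I$, and the links $A_i$ of edges with no end in $I$.
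\item If $\kappa-\zeta\le\omega<\kappa$, block all links $A_i$.
\item If $\omega\ge\kappa$, block all gates. Also block $A_i$ if $\omega$ lies in the initial part of length $1/20+0.9iy-\kappa$ of the first interval of its hub. Block $B_i$ if $\omega$ lies in the initial part of length $1/20-0.9iy$ of the second interval of its hub.
\end{itemize}
Complete the plan to size $b$ with a uniformly random set of pads.

Write $\Delta=\sum_{u\in I}\deg(u)$. The expected numbers of blocked gates, fillers, bundle edges and links are, respectively,
\[
2N(1-\kappa),\quad 2(N-k)(\kappa-\zeta),\quad(\Delta+k)(\kappa-\zeta),\quad M/10-\Delta(\kappa-\zeta).
\]
These sum to $E_0$, so each pad is unblocked with probability $E_0/b$. A path $s\to g\to\DA$ is unblocked with probability $\kappa$. A path through a filler is unblocked with probability $\zeta$ if it has no hub, and with probability $0$ otherwise.

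It remains to check paths that begin with $s\to u^-$. With no hub, the allowance is $1$. With one hub and $i=j$, the path is blocked for every $\omega<\kappa$, and it is unblocked with probability exactly $0.9$. With one hub and $i\ne j$, it is unblocked with probability at most
\[
0.9+0.9(j-i)y+\kappa\le0.9\rho^{j-i},
\]
by~\eqref{eq:convex}. With two hubs, it is unblocked with probability at most $1-2\cdot0.099=0.802$, while its allowance is at least $0.81(1-2My)>0.808$.

\medskip\noindent{\bf If some strategy has $\SR\le(1+\eta)\lambda$, where $\eta=\kappa/(8b)$, then $\alpha\ge k$.}
Draw a plan from this strategy. Independently, choose one gate and one edge of each bundle uniformly at random. Let $\xi_g,\xi_u\in\{0,1\}$ indicate whether the chosen edges are blocked.

We use $M+2N$ test paths through the chosen edges. For every $i$, take the path that avoids $g$ and has exactly the links $A_i,B_i$. For every filler, take the path through it with no hub. By the allowances, the expected number of blocked test paths is at least
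\[
M/10+2N(1-\zeta)-\eta(M+2N).
\]
Let $R$ be the number of blocked links and fillers. The number of blocked test paths is at most
\begin{align*}
&R+\sum_{uv\in E(H)}(\xi_u+\xi_v-\xi_u\xi_v)+2\sum_u(\xi_g+\xi_u-\xi_g\xi_u)\\
&=\Bigl[R+2N\xi_g+\sum_u(\deg(u)+1)\xi_u\Bigr]
+\Bigl[(1-2\xi_g)\sum_u\xi_u-\sum_{uv\in E(H)}\xi_u\xi_v\Bigr].
\end{align*}
The expectation of the first bracket is the expected number of blocked working edges. By the budget, this is at most the expected number of unblocked pads, which is at most $(1+\eta)E_0$.

The second bracket is at most $\alpha(1-\xi_g)$, because the size of any vertex set minus the number of edges inside it is at most $\alpha$. The paths $s\to g\to\DA$ give $\E(1-\xi_g)\le(1+\eta)\kappa$. Combining these bounds with the definition of $E_0$,
\[
k(\kappa-\zeta)\le\alpha\kappa+\eta(M+3N+E_0)\le\alpha\kappa+\kappa/4 .
\]
Since $k\zeta\le\kappa/2$, we get $\alpha\ge k-3/4$, and so $\alpha\ge k$.

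The gap $\eta\lambda$ between the two cases is inverse polynomial in the instance size. \qed

\subsection*{Proof of Lemma~\ref{lm:shallow}}

We use the following theorem~\cite{DHK}. For fixed $h$ there is a constant $c_h$ such that, for any $k\ge2$, the vertices of a $K_h$-minor-free graph can be partitioned in polynomial time into $k$ parts, so that deleting any one part leaves tree width at most $c_hk$.

Take $k=\lceil2r/\eps\rceil$ and $w=\lceil c_hk\rceil$, and delete a uniformly random part. Compute a tree decomposition of width at most $w$ of the rest~\cite{Bod}, and turn every bag into a clique. This gives a chordal supergraph whose cliques have at most $w+1$ vertices.

\medskip\noindent{\bf Claim.} {\em Let $t\ge2$, and consider a chordal graph whose cliques have at most $w+1$ vertices. From $w$ independent uniform elements of $\mathbb Z_t$, we can compute in polynomial time a set that contains each vertex with probability at most $w/t$, and an elimination forest of depth at most $t^w$ for the rest of the graph.}

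\medskip
We use induction on $w$. For $w=0$ there are no edges, and we delete nothing. Otherwise, split each component into breadth-first layers $L_0,L_1,\dots$. These layers have two properties.

First, a clique inside a layer has at most $w$ vertices. This is clear for $L_0$. For $i\ge1$, contracting the earlier layers gives a vertex adjacent to all of $L_i$, and the graph has tree width at most $w$, so it has no $K_{w+2}$ minor.

Second, if $B$ is a connected subgraph of the layers after $L_i$, then its neighbors in $L_i$ form a clique. Otherwise, join two nonadjacent neighbors by a shortest path through $B$ and by a shortest path through the layers before $L_i$. The two paths form a chordless cycle of length at least $4$.

Use one random element to delete all layers in one residue class modulo $t$. Apply the induction hypothesis to each remaining layer, using the same $w-1$ other elements for all layers. Each vertex is deleted with probability at most $w/t$.

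Process each run of consecutive undeleted layers from last to first. When we reach $L_i$, each component of the part already processed has an elimination tree. Its surviving neighbors in $L_i$ form a clique, so they lie on one root-to-leaf path of the forest for $L_i$. Hang its tree below the deepest of them, or leave it separate if there is none. Then restrict the ancestor relation to each new component, which does not increase the depth. Each layer adds at most $t^{w-1}$ to the depth, and a run has fewer than $t$ layers. This proves the claim.

Take $t=\lceil2wr/\eps\rceil$. Overall, a vertex is deleted with probability at most $1/k+w/t\le\eps/r$. List all $kt^w$ outcomes, and put $d=t^w$. \qed

\subsection*{Proof of Lemma~\ref{lm:fold}}

Mixing $m$ with the uniform measure, with weight $\eta/4$, changes the measure of every set by at most $\eta/4$. So we may assume that every node has positive mass, provided we prove the bound $\eta/2$. Put
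\[
\beta=\frac{\eta}{8(d+1)},\qquad M=\Bigl\lceil\frac{32}{\eta^2}\Bigr\rceil .
\]
Let $T_v$ be the subtree rooted at $v$, and let $m_v$ be $m$ conditioned on $T_v$. For a map $\pi$ and a measure $\mu$, write $\pi\mu$ for the image measure.

\medskip\noindent{\bf Types.}
We assign types to nodes, starting at depth $d$. Let $\Theta_j$ be the finite set of possible types at depth $j$, with $\Theta_{d+1}=\emptyset$. A node $v$ at depth $j$ defines a probability vector $p_v$ on $\{*\}\cup\Theta_{j+1}$. Here $p_v(*)=m_v(v)$, and $p_v(\theta)$ is the sum of $m_v(T_c)$ over the children $c$ of type $\theta$.

Round $p_v$ to a probability vector $\tilde p_v$ that has {\em the same support} and satisfies $\|p_v-\tilde p_v\|_1\le\beta$. We take $\tilde p_v$ from a fixed finite set, formed by choosing a finite net for each possible support. The {\em type} of $v$ consists of its depth, its tag and $\tilde p_v$. The number of types is at most a computable function of $d,s,\eta$.

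For each type $\tau$, with vector $\tilde p$, we define a {\em model tree} $Q_\tau$ and a probability measure $m_\tau$ on it. The root has the tag of $\tau$ and mass $\tilde p(*)$. For each type $\theta$ in the support of $\tilde p$, one copy of $Q_\theta$ hangs below the root, with measure $\tilde p(\theta)m_\theta$.

For a node $v$ of type $\tau$, define two homomorphisms recursively. Both map root to root.
\begin{itemize}
\item The map $\pi_v:T_v\to Q_\tau$ acts as $\pi_c$ on the subtree of each child $c$.
\item The map $\psi_v:Q_\tau\to T_v$ is random. For each copy $Q_\theta$, it picks a child $c$ of type $\theta$ with probability proportional to $m(T_c)$, and acts on $Q_\theta$ as $\psi_c$.
\end{itemize}
Both are well defined, because the types in the support of $\tilde p_v$ are exactly the types of the children of $v$. If $v$ has depth $j$, then
\begin{equation}\label{eq:types}
\|\pi_vm_v-m_\tau\|_1\le(d-j+1)\beta,\qquad
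\|\E\,\psi_vm_\tau-m_v\|_1\le(d-j+1)\beta .
\end{equation}
To see this, replace $\tilde p_v$ by $p_v$ at the top level of the definition of $m_\tau$. This changes each left side by at most $\beta$. After the replacement, each difference of measures equals the sum of the corresponding differences for the children $c$, weighted by $m_v(T_c)$. These weights sum to at most $1$, so~\eqref{eq:types} follows by induction.

\medskip\noindent{\bf The folding.}
Call $v$ {\em heavy} if $m(T_v)\ge1/M$. The heavy nodes form a rooted subtree $W$ with at most $(d+1)M$ nodes. Group the non-heavy children of heavy nodes by parent and type. For such a child $c$, let $\Gamma(c)$ be its group and let $w_c=m(T_c)<1/M$. For a group $\Gamma$, let $w_\Gamma=\sum_{c\in\Gamma}w_c$.

For each group $\Gamma$, of type $\tau$, draw $M$ maps $\psi_{\Gamma,1},\dots,\psi_{\Gamma,M}$ from $Q_\tau$ into $T$. Each is obtained by picking $c\in\Gamma$ with probability $w_c/w_\Gamma$ and then drawing $\psi_c$. For each $c\in\Gamma$, also draw a uniform index $J_c\in\{1,\dots,M\}$. All these draws are independent. Define
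\[
\phi=\text{identity on }W,\qquad \phi=\psi_{\Gamma(c),J_c}\circ\pi_c\text{ on }T_c .
\]
Members of a group have the same parent, so $\phi$ is a homomorphism. Its image lies in $W$ together with $M$ images of a model tree for each group. Its size is therefore at most a computable $K(d,s,\eta)$.

\medskip\noindent{\bf The error.}
Fix $A$. For a group $\Gamma$ of type $\tau$, put $Y_{\Gamma,i}=m_\tau(\psi_{\Gamma,i}^{-1}(A))\in[0,1]$. Let
\[
Y=m(A\cap W)+\sum_cw_c\,Y_{\Gamma(c),J_c}.
\]
The first inequality in~\eqref{eq:types} gives $|m(\phi^{-1}(A))-Y|\le\eta/8$ in every outcome. The second gives $|\E Y-m(A)|\le\eta/8$.

Given the maps $\psi_{\Gamma,i}$, the variance of $Y$ is at most $\sum_cw_c^2\le1/M$. The conditional mean of $Y$ is
\[
m(A\cap W)+\sum_\Gamma\frac{w_\Gamma}M\sum_{i=1}^MY_{\Gamma,i},
\]
which has variance at most $\sum_\Gamma w_\Gamma^2/M\le1/M$. Hence $\E|Y-\E Y|\le\sqrt{2/M}\le\eta/4$. The three errors sum to at most $\eta/2$. \qed

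\subsection*{Proof of Lemma~\ref{lm:list}}

We process $T$ bottom up. For each node $v$ of $T$ and each node $q$ of $Q$ with the same tag, we keep a list of homomorphisms from the subtree at $v$ to the subtree at $q$, with their load vectors. Such a homomorphism is specified by choosing, separately for each child $c$ of $v$, a child $q'$ of $q$ and a homomorphism that sends $c$ to $q'$. Its load vector is the unit vector at $q$ plus the sum of the chosen load vectors.

For each child $c$, take the union of its lists over all $q'$. Merge the resulting lists along a balanced binary tree, where each merge forms all pairwise sums. Finally, add the unit vector at $q$.

Put $J=(d+1)(\lceil\log_2n\rceil+1)$ and $\gamma=\eps/(2J)$. Divide each coordinate into the classes $\{0\}$ and $[(1+\gamma)^i,(1+\gamma)^{i+1})$ for $i\ge0$. After every union or merge, prune the list by keeping one vector for each combination of classes.

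Pruning replaces a vector by one that is at most $1+\gamma$ times as large in every coordinate. Sums preserve such coordinatewise bounds. Every chain of operations from a leaf to the root contains at most $J$ prunings. The total factor is therefore at most $(1+\gamma)^J\le e^{\eps/2}\le1+\eps$.

Each pruned list has $O(d\eps^{-1}\log^2(n+1))^K$ entries, and there are $O(nK)$ list operations. Since $(\ln x)^j\le j!\,x$ for all $x\ge1$ and integers $j\ge1$, the running time is bounded times polynomial. \qed

\end{document}
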